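# Graph Neural Networks: Minimax Rates for Network Heterogeneity under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Gu and Otsu (2024) estimate network heterogeneity, a regression function built from $L$ rounds of $\beta$-smooth message passing on $d$ features, from $n$ nodes that split into $J$ groups of independent observations. We determine how far this independence can be weakened. Suppose that outcomes are bounded and that the observations in each group are only $r$-wise independent. If $L\ge2$, $J\ge(L+1)\log n$, and directed networks with degrees up to $\log n$ are allowed, then for every $r\ge2$ the minimax mean squared error is
$$r^{-\beta^2/d}+(J/n)^{\beta/(\beta+d)}$$
up to logarithmic factors. The order of independence needed for the usual rate is therefore the $\beta$-th root of the order suggested by metric entropy. The upper bound rests on a general oracle inequality for least squares in which the Hilbert function of the sieve replaces its entropy. For pairwise independence, a fixed degree bound and $J$ above a constant, we find the rate up to constants. Its effective dimension grows exponentially with $L$ once the degree bound is at least two.

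**Keywords:** Artificial neural nets, social networks, dependency graph, limited independence, minimax lower bound.

**JEL Classification:** C13, C14, C45

## 1 Introduction

Observations on a network are rarely independent. Linked households share covariates and shocks, and distant households may be exposed to common influences that the researcher does not see. An empirical study can often defend the claim that a few well-separated units are independent. It is much harder to defend the claim that thousands of them are jointly independent. For a sample mean the distinction does not affect the rate of convergence, because a variance involves only pairs. The guarantees for neural networks rest on uniform concentration, which uses far more.

Those guarantees are well developed for independent data (Schmidt-Hieber, 2020; Farrell, Liang and Misra, 2021) and for weakly dependent sequences (Alquier and Kengne, 2024; Deb and Mukherjee, 2024). For graph neural networks (GNNs), Leung and Loupos (2022) study causal inference under network confounding. Chen, Donnat, Klopp and Schmidt-Hieber (2026) obtain rates for linear graph filters followed by a smooth readout, with independent errors.

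The work closest to ours is Wang, Gu and Otsu (2024), henceforth WGO. They split the sample into $J$ covers by coloring a dependency graph, and derive a rate whose exponent is the same for every depth $L\ge2$. Their dependency graph is defined through pairs of observations, whereas their proof treats each cover as an i.i.d. sample. This raises the question of how much independence the problem requires.

Our main result answers it for every order of independence $r$. Let $\bar n=n/J$. For bounded outcomes and $L\ge2$, with the degree bound and $J$ at least logarithmic in $n$, the minimax risk is $r^{-\beta^2/d}+\bar n^{-\beta/(\beta+d)}$ up to logarithmic factors. The second term is the classical rate, and the first is new. It shows that no estimator has a polynomial rate under any fixed order of independence.

The result also shows that metric entropy gives the wrong answer when $\beta>1$. The standard approach to limited independence combines a moment inequality (Schmidt, Siegel and Srinivasan, 1995; Skorski, 2022) with a union bound. That approach reaches the classical rate when $r$ is of order $\bar n^{d/(\beta+d)}$. The true threshold is the $\beta$-th root of this quantity. To attain it, we prove an oracle inequality that uses the dimension of a space of polynomials on the sieve in place of a covering number.

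We also solve the pairwise case with a fixed degree bound $c$. There the minimax rate is that of unstructured regression in $d(1+c+\dots+c^{L-1}+c^{L-1})$ variables. Thus the absence of a curse of dimensionality in $L$ is not a property of the function class alone.

Several ingredients are adapted from other settings:

- Parities over a sparse random set system are a classical source of $r$-wise independent bits (Alon, Babai and Itai, 1986; Siegel, 2004).
- Trace moments are a standard way to treat random matrices under limited independence (Nelson and Nguyen, 2013).
- Our lifting uses Christoffel functions (Lasserre, Pauwels and Putinar, 2022), and is similar in spirit to the Kikuchi matrices of Wein, El Alaoui and Moore (2019).
- Truncating a holomorphic parametrization by weighted degree follows Cohen, DeVore and Schwab (2011).

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

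We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes a positive constant that may change between occurrences and depends only on $(L,d,\beta,\eta)$, unless stated otherwise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. The common law of the observations is $P$ and their empirical measure is $P_n$. We write $Pu$ for the integral of $u$, and $\|\cdot\|$ for the $L_2(P)$ norm. The operator norm is $\|\cdot\|_{\rm op}$. Throughout, $n\ge3$ and $\bar n=n/J$ is an integer.

## 2 Graph neural networks

### 2.1 Network heterogeneity

Node $i\in[n]$ has an outcome $y_i$, covariates $x_i\in[-1,1]^d$, and a set of neighbors $\mathcal N(i)$. As in WGO, the network may be directed. A bar denotes the average over $\mathcal N(i)$, and an empty average is zero. Define
$$h_i^{(0)}=x_i,\qquad h_i^{(l)}=f^{(l)}\big(h_i^{(l-1)},\bar h_i^{(l-1)}\big),\quad l\in[L].$$
Here $f^{(l)}$ maps $[-1,1]^{2d}$ into $[-1,1]^d$ for $l<L$, and into $[-1,1]$ for $l=L$. The output $h_i^{(L)}$ is a function $z(\xi_i)$ of the $L$-hop local network $\xi_i$ of node $i$.

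Fix an integer $\beta\ge1$ and a constant $\eta>0$. Let $\mathcal W_\eta^{\beta,\infty}$ be the set of functions on $[-1,1]^{2d}$ whose derivatives of order at most $\beta$ have essential sup norms summing to at most $\eta$. Let $\mathcal F$ be the set of functions $z$ obtained when every coordinate of every layer lies in $\mathcal W_\eta^{\beta,\infty}$. This is the model of WGO with hidden dimensions equal to $d$ and output bounded by one.

### 2.2 Sieve estimator

For a finite set $\mathcal G$ of functions of $\xi$, the least squares estimator is
$$\hat z\in\arg\min_{g\in\mathcal G}\sum_{i=1}^n\big(y_i-g(\xi_i)\big)^2.\tag{2.1}$$
We measure the size of $\mathcal G$ by a classical algebraic quantity.

**Definition 1** [Hilbert function]. For an integer $m\ge1$, $H_m(\mathcal G)$ is the dimension of the space of functions on $\mathcal G$ spanned by the products
$$g\mapsto g(\xi^{1})\cdots g(\xi^{j}),$$
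where $0\le j\le m$ and $\xi^1,\dots,\xi^j$ are arbitrary local networks.

Always $H_m(\mathcal G)\le|\mathcal G|$. Appendix C constructs a sieve that approximates $\mathcal F$ and has a small Hilbert function. It discretizes the low frequencies of each layer and keeps a truncated Taylor expansion in the high frequencies.

## 3 Theoretical properties

### 3.1 Assumption I

1. The observations $(y_i,\xi_i)$, $i\in[n]$, are identically distributed, with $|y_i|\le1$ and $|\mathcal N(i)|\le c$.
2. The regression function $z_*(\xi_i)=\mathbb E[y_i\mid\xi_i]$ belongs to $\mathcal F$.
3. There is a fixed partition of $[n]$ into covers $\mathcal C_1,\dots,\mathcal C_J$ such that any $r$ or fewer observations from the same cover are mutually independent.

Dependence across covers is unrestricted, and the distribution may change with $n$. With $r=2$, Assumption I 3 says that the partition is a proper cover of the dependency graph in WGO's Definition 1. With $r=n$, it is the condition that their proof uses.

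The minimax risk is
$$\mathcal R_n(r,c,J)=\inf_{\hat z}\ \sup\ \mathbb E\|\hat z-z_*\|^2,$$
where the infimum is over all estimators and the supremum is over all joint distributions satisfying Assumption I.

**Remark** [Motivating example]. Suppose that the sample consists of $\bar n$ villages of $J$ households, and that each cover takes one household from each village. An unobserved aggregate shock affects each household in a way that depends on its local network. The shock may leave the joint law of any $r$ villages unchanged, and yet look exactly like network heterogeneity in the full sample. Our new lower bounds have this form. In them the networks and covariates are jointly independent across villages, and only the outcomes are dependent. $\square$

### 3.2 Rate of convergence

**Theorem 1.** *Let $L\ge2$ and $r\ge2$, and put*
$$\psi=r^{-\beta^2/d}+\bar n^{-\beta/(\beta+d)}.$$

*(a) For all $c$ and $J$, we have $\mathcal R_n(r,c,J)\le C(\log n)^C\psi$. The bound is attained by (2.1) with a sieve that depends on neither $c$ nor the partition.*

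*(b) If $c^{L-1}\ge\log n$ and $J\ge(L+1)\log n$, then $\mathcal R_n(r,c,J)\ge C^{-1}(\log n)^{-C}\psi$.*

Under the conditions of part (b), and up to logarithmic factors, the classical rate is attainable exactly when
$$r\ge\bar n^{\,d/(\beta(\beta+d))}.$$
Below this threshold, a larger sample improves the risk by at most logarithmic factors.

The theorem also locates the limit of the first-stage condition in WGO's semiparametric inference. Let $\beta>d$, let the conditions of part (b) hold with $J\asymp\log n$, and take $r=\lceil n^a\rceil$. Then the population $L_2$ rate $o(n^{-1/4})$ is uniformly attainable if $a>d/(2\beta^2)$, and is not if $a<d/(2\beta^2)$.

The exponent $\beta^2$ arises because smoothness is used twice. A first layer can store $N^{2d}$ arbitrary signs at amplitude $N^{-\beta}$. A last layer can read these signs by oscillating at frequency $N^\beta$, which limits its amplitude to $N^{-\beta^2}$. With $N^{2d}$ slightly larger than $r$, the output can be made $r$-wise independent across villages, so it can serve either as signal or as noise. Part (a) shows that no other construction, at any fixed depth, does better by more than logarithmic factors.

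Part (a) follows from the next result, which does not use the network structure.

**Theorem 2.** *Let Assumptions I 1 and I 3 hold, and let $z_*(\xi_i)=\mathbb E[y_i\mid\xi_i]$. Let $\mathcal G$ be a finite set of functions bounded by $2$. Suppose that the positive integers $m$ and $q$ satisfy*
$$m\le q,\qquad\log H_m(\mathcal G)\le q,\qquad 2q\le r.$$
*Then, with an absolute constant $C$, the estimator (2.1) satisfies*
$$\mathbb E\|\hat z-z_*\|^2\le C\left(\min_{g\in\mathcal G}\|g-z_*\|^2+\frac{qJ}{n}H_m(\mathcal G)^{1/m}+e^{-m}\right).$$

Taking $m=q=\lceil\log(n|\mathcal G|)\rceil$ recovers the usual union bound. Since $\mathcal F$ has entropy of order at most $\epsilon^{-2d/\beta}$, that choice leads to the term $r^{-\beta/d}$ in place of $r^{-\beta^2/d}$. The improvement comes from taking $m$ much smaller than the entropy.

### 3.3 Pairwise independence

**Theorem 3.** *Fix $L\ge2$ and an integer $c\ge1$, and let*
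$$n_*=1+c+\dots+c^{L-1}+c^{L-1}.$$
*If $r\in\{2,3\}$ and $J\ge n_*$, then, with constants that may also depend on $c$,*
$$\mathcal R_n(r,c,J)\asymp\bar n^{-2\beta/(2\beta+dn_*)}.$$

WGO's simulations use $L=2$, $d=4$ and $c=10$. For these values the effective dimension is $84$ under pairwise independence, against $8$ under joint independence.

**Remark** [Reading of the dependency graph]. For $L\ge2$, the rate theorem of WGO has exponent $\beta/(\beta+kd)$ with $k=4$ or $6$. By Theorem 3, no estimator attains this exponent uniformly under pairwise independence once $n_*>2k$. WGO also impose curvature conditions on their sieve, which we do not. Appendix F gives a distribution that satisfies those conditions as well, and under which their estimator violates their bound. Their covers must therefore be understood as jointly independent. Under that reading, nothing here contradicts their theorem. $\square$

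## 4 Conclusion

With at least logarithmic degrees and numbers of covers, estimating network heterogeneity at a polynomial rate requires independence of polynomial order. We have determined the exact exponent of this trade-off. For smooth layers, the required order is far below the one suggested by entropy.

Three limitations remain. The logarithmic factors in Theorem 1 are not optimized. For a fixed degree bound and fixed $r\ge4$, we have the lower bound (D.2) below but not the exact exponent. Finally, our estimator is an exhaustive search over a special sieve, and we make no claim about computation or about networks trained by gradient methods.

# Appendix

## A Supporting lemmas

Pairwise independence within covers and Minkowski's inequality give, for every $u\in L_2(P)$,
$$\operatorname{Var}(P_nu)\le\frac{\|u\|^2}{n^2}\Big(\sum_{j}|\mathcal C_j|^{1/2}\Big)^2\le\frac Jn\|u\|^2.\tag{A.1}$$

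**Lemma 1.** *Let Assumptions I 1 and I 3 hold with $r\ge2q$ for a positive integer $q$, and put $\alpha=qJ/n$. Let $X(y,\xi)$ be a matrix with at most $e^q$ rows and columns. Suppose that $\|X\|_{\rm op}\le R$, and that $P(XX^\top)$ and $P(X^\top X)$ have operator norm at most $\sigma^2$. Then, with probability at least $1-e^{-2q}$,*
$$\|(P_n-P)X\|_{\rm op}\le C_0(\sigma\sqrt\alpha+R\alpha),$$
*where $C_0$ is an absolute constant.*

*Proof.* Let $S_j=\sum_{i\in\mathcal C_j}(X(y_i,\xi_i)-PX)$. Suppose first that the summands are independent. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
$$\Pr(\|S_j\|_{\rm op}\ge t)\le2e^q\exp\left(-\frac{t^2/2}{|\mathcal C_j|\sigma^2+2Rt/3}\right).$$
Integrating this tail, and using $\operatorname{tr}(S_j^\top S_j)^q\le e^q\|S_j\|_{\rm op}^{2q}$, we obtain
$$\big(\mathbb E\operatorname{tr}(S_j^\top S_j)^q\big)^{1/(2q)}\le C\big(\sigma\sqrt{q|\mathcal C_j|}+qR\big).$$

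The expectation expands into terms that each involve at most $2q$ observations. It therefore has the same value under Assumption I 3. Now use $\|S_j\|_{\rm op}^{2q}\le\operatorname{tr}(S_j^\top S_j)^q$, sum over $j$ by Minkowski's inequality, and apply Markov's inequality to the $2q$-th moment. $\square$

For $\lambda\ge1$, let $\mathcal T_\lambda$ be the space of real trigonometric polynomials on $\mathbb R^{2d}$ of degree at most $\lambda$ in each variable. Its dimension is at most $(3\lambda)^{2d}$. The following facts are standard.

**Lemma 2.** *Each $f\in\mathcal W_\eta^{\beta,\infty}$ extends to a $2\pi$-periodic function on $\mathbb R^{2d}$ with Lipschitz constant at most $C$. For every $\lambda\ge1$ there is $S_\lambda f\in\mathcal T_\lambda$ with*
$$\|f-S_\lambda f\|_\infty\le C\lambda^{-\beta},\qquad\|S_\lambda f\|_\infty+\|\nabla S_\lambda f\|_\infty\le C.$$
*Moreover, every $p\in\mathcal T_\lambda$ satisfies $|p(u)|\le e^{\lambda\|\operatorname{Im}u\|_1}\|p\|_\infty$ for $u\in\mathbb C^{2d}$.*

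*Proof.* Extend $f$ with Sobolev norm at most $C$ (Stein, 1970, Chapter VI), multiply by a smooth cutoff, and periodize. Take a real Schwartz function $\varphi$ whose Fourier transform is supported in $[-1,1]^{2d}$ and equals one near zero. Let $S_\lambda f$ be the convolution of $f$ with $\lambda^{2d}\varphi(\lambda\,\cdot)$. The first bound follows from Taylor's formula and the vanishing moments of $\varphi$, and the second from its integrability. The last claim is Bernstein's growth inequality, applied in each variable. $\square$

Let $\mathsf A$ be the neighbor-averaging operator, so that $(\mathsf At)_i=\bar t_i$.

**Lemma 3.** *Let $L\ge2$ and $\mathsf B\in\{I,\mathsf A,I+\mathsf A\}$. Suppose that $T:[-1,1]^{2d}\to\mathbb R$ and $F:\mathbb R\to\mathbb R$ have all derivatives of order at most $\beta$ bounded by $C'$. Put $t_i=T(x_i,\bar x_i)$. Then*
$$\xi_i\mapsto\kappa F\big((\mathsf B^{L-1}t)_i\big)$$
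*belongs to $\mathcal F$ for all $0<\kappa\le\kappa_0$, where $\kappa_0$ depends only on $C'$ and $(L,d,\beta,\eta)$.*

*Proof.* Use only the first hidden coordinate. Let $\ell(u,v)$ be $u_1$, $v_1$ or $u_1+v_1$, according to $\mathsf B$. For a small constant $a>0$, take $aT$ as the first layer, $a\ell$ as each middle layer, and $\kappa F(a^{1-L}\ell)$ as the last layer. $\square$

## B Proof of Theorem 2

Write $H=H_m(\mathcal G)$ and $\varepsilon=y-z_*(\xi)$, and put
$$\alpha=qJ/n,\qquad\gamma=eH^{1/m},\qquad\rho^2=C_1\gamma\alpha,$$
where $C_1\ge1$ is a large absolute constant. For $g\in\mathcal G$ let
$$w_g=\frac{g-z_*}{\max(\|g-z_*\|,\rho)}.$$
Then $\|w_g\|\le1$ and $\|w_g\|_\infty\le3/\rho$. Write $\hat w=w_{\hat z}$.

### B.1 Step 1: lift the estimator

Let $\mu$ be the law of $\hat z$. It is a nonrandom probability measure on $\mathcal G$. Denote the norm of $L_2(\mu)$ by $|\cdot|$.

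For $0\le j\le m$, let $V_j\subset L_2(\mu)$ be spanned by the functions $g\mapsto w_g(\xi^1)\cdots w_g(\xi^j)$. In particular, $V_0$ consists of the constants. Each of these products is a polynomial of degree at most $j$ in the values of $g$, divided by $\max(\|g-z_*\|,\rho)^j$. Hence $\dim V_j\le H$.

Multiplication by $g\mapsto w_g(\xi)$ maps $V_{j-1}$ into $V_j$. Let $M_j(\xi):V_j\to V_{j-1}$ be its adjoint, which is the same multiplication followed by orthogonal projection onto $V_{j-1}$. The bounds on $w_g$ give
$$\|M_j(\xi)\|_{\rm op}\le3/\rho,\qquad P(M_j^\top M_j)\preceq I,\qquad P(M_jM_j^\top)\preceq I.\tag{B.1}$$
The maps $\xi\mapsto M_j(\xi)$ are nonrandom.

Let $k_j\in V_j$ represent evaluation at $\hat z$, so that $\langle k_j,p\rangle=p(\hat z)$ for all $p\in V_j$. For $p\in V_{j-1}$ we have $\langle M_j(\xi)k_j,p\rangle=\hat w(\xi)p(\hat z)$. Therefore
$$M_j(\xi)k_j=\hat w(\xi)\,k_{j-1}\quad\text{for every }\xi.\tag{B.2}$$

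If $(p_l)$ is an orthonormal basis of $V_m$, then $|k_m|^2=\sum_lp_l(\hat z)^2$. Since $\hat z$ has law $\mu$,
$$\mathbb E|k_m|^2=\dim V_m\le H.$$
By Markov's inequality, $|k_m|^2\le\gamma^m$ with probability at least $1-e^{-m}$. Because $|k_0|=1$, on this event there is a first index $j\in[m]$ such that
$$|k_j|^2\le\gamma|k_{j-1}|^2.\tag{B.3}$$
The norms increase strictly before this index, so $k_{j-1}\ne0$.

### B.2 Step 2: bound the lifted matrices

For each $j\in[m]$, apply Lemma 1 to $\varepsilon M_j(\xi)$. This matrix has mean zero, and (B.1) allows $\sigma=2$ and $R=6/\rho$. Since $\rho\ge\sqrt\alpha$, we get
$$\|P_n(\varepsilon M_j)\|_{\rm op}\le8C_0\sqrt\alpha\le\frac{\rho}{8\sqrt\gamma}\tag{B.4}$$
when $C_1$ is large enough.

Next put $\Sigma_j=P(M_j^\top M_j)$ and $Q_j=(\Sigma_j+\gamma^{-1}I)^{-1/2}$. Apply Lemma 1 to the positive semidefinite matrix $X=Q_jM_j^\top M_jQ_j$. Here $\|X\|_{\rm op}\le R=9\gamma/\rho^2$ and $PX^2\preceq R\,PX\preceq RI$. As $R\alpha=9/C_1$, a large $C_1$ gives $\|(P_n-P)X\|_{\rm op}\le1/4$. Consequently,
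$$P_n(M_j^\top M_j)\succeq\tfrac34\Sigma_j-\tfrac1{4\gamma}I.\tag{B.5}$$

The event of Step 1, together with (B.4) and (B.5) for all $j\in[m]$, has probability at least $1-e^{-m}-2me^{-2q}\ge1-3e^{-m}$.

### B.3 Step 3: return to the estimator

On this event, take the index $j$ in (B.3) and apply (B.4) and (B.5) to $k_j$. By (B.2) and (B.3),
$$|P_n(\varepsilon\hat w)|\le\rho/8,\qquad P_n\hat w^2\ge\tfrac34\|\hat w\|^2-\tfrac14.$$

Define the excess loss
$$\ell_g=(y-g)^2-(y-z_*)^2=(g-z_*)^2-2\varepsilon(g-z_*).$$
It satisfies $P\ell_g=\|g-z_*\|^2$ and $|\ell_g|\le5|g-z_*|$. If $t=\|\hat z-z_*\|\ge\rho$, then $\|\hat w\|=1$, and so
$$P_n\ell_{\hat z}\ge t^2/2-t\rho/4\ge t^2/4.$$

Let $g_0$ minimize $\|g-z_*\|$ over $\mathcal G$. Since $P_n\ell_{\hat z}\le P_n\ell_{g_0}$, on the event above we have
$$\|\hat z-z_*\|^2\le\rho^2+4|P_n\ell_{g_0}|.$$
By (A.1),
$$\mathbb E|P_n\ell_{g_0}|\le\|g_0-z_*\|^2+5\|g_0-z_*\|\sqrt{J/n}.$$
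Off the event, the loss is at most $9$. Taking expectations proves the theorem. $\square$

## C Proof of Theorem 1(a)

### C.1 Step 1: construct the sieve

Fix $\nu\in[1,n]$ and put $\delta=\nu^{-\beta}$. Let $C_3\ge1$ be the constant specified in Step 2. Let $K\ge0$ be the largest integer with $C_3K2^K\le\nu^{\beta-1}$, and put $\Lambda=\nu2^K$. Then
$$C_3K\delta\le1/\Lambda,\qquad2^K\le\nu^{\beta-1},\qquad K\lesssim\log n,\qquad\Lambda\gtrsim\nu^\beta/\log n.\tag{C.1}$$

Let $\mathcal M$ be a maximal $\delta$-separated subset, in sup norm, of $\{S_\nu f:f\in\mathcal W_\eta^{\beta,\infty}\}$. A volume comparison in $\mathcal T_\nu$ gives $\log|\mathcal M|\lesssim\nu^{2d}\log n$.

Take $z\in\mathcal F$ and fix layers that represent it. For each of their at most $Ld$ coordinate functions $f$, choose $f_0\in\mathcal M$ within $\delta$ of $S_\nu f$. For $k\in[K]$ define
$$p_1=S_{2\nu}f-f_0,\qquad p_k=S_{2^k\nu}f-S_{2^{k-1}\nu}f\quad(k\ge2).$$
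Then $p_k\in\mathcal T_{2^k\nu}$ and $\|p_k\|_\infty\lesssim\delta2^{-k\beta}$.

For $\zeta\in\mathbb C$, replace every coordinate function $f$ by
$$f_\zeta=f_0+\sum_{k=1}^K\zeta^kp_k,$$
and call the resulting output $z_\zeta(\xi)$. Trigonometric polynomials are entire, so $z_\zeta(\xi)=\sum_{j\ge0}a_j(\xi)\zeta^j$ is entire in $\zeta$, with real coefficients. Define
$$g_z=\sum_{j=0}^Ka_j.$$

### C.2 Step 2: bound the approximation error

At $\zeta=1$, each coordinate function is within $C\Lambda^{-\beta}$ of the true one. This also holds when $K=0$. The true layers are Lipschitz, and averaging does not increase sup norms. Hence
$$\|z_1-z\|_\infty\lesssim\Lambda^{-\beta},\tag{C.2}$$
uniformly over networks of all degrees.

Let $|\zeta|\le2^\beta$, let $u_0\in\mathbb R^{2d}$, and let $u\in\mathbb C^{2d}$ satisfy $\|u-u_0\|_\infty\le1/\Lambda$. Apply the last part of Lemma 2 to each $p_k$, and to the partial derivatives of $f_0$ along the segment from $u_0$ to $u$. The growth factor is at most $e^{2d}$. Therefore
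$$|f_\zeta(u)-f_0(u_0)|\le C_2\big(K\delta+\|u-u_0\|_\infty\big),$$
with a constant $C_2\ge1$ that does not depend on $K$. Set $C_3=C_2+\dots+C_2^L$.

Let $e_l$ be the largest modulus of the difference between a coordinate of $h^{(l)}$ at $\zeta$ and at $0$, over all nodes and all $|\zeta|\le2^\beta$. The embeddings at $\zeta=0$ are real, and $e_0=0$. Thus $e_{l-1}\le1/\Lambda$ implies $e_l\le C_2(K\delta+e_{l-1})$. By induction and (C.1),
$$e_l\le(C_2+\dots+C_2^l)K\delta\le1/\Lambda\quad\text{for all }l\in[L].$$

Cauchy's estimate on the circle $|\zeta|=2^\beta$ now gives $\|a_j\|_\infty\le C_3K\delta2^{-\beta j}$ for $j\ge1$. Summing over $j>K$,
$$\|z_1-g_z\|_\infty\le C_3K\delta2^{-\beta K}=C_3K\Lambda^{-\beta}.$$
Together with (C.1) and (C.2), this yields, for a constant $C_4\ge1$,
$$\|g_z-z\|_\infty\le\epsilon:=C_4(\log n)^{\beta+1}\nu^{-\beta^2}.$$

By the Arzelà–Ascoli theorem and the Lipschitz argument used for (C.2), $\mathcal F$ has a finite $\epsilon$-net in sup norm. Let $\mathcal G$ consist of the functions $g_z$ for $z$ in this net. It approximates every element of $\mathcal F$ within $2\epsilon$. If $\epsilon\le1$, its elements are bounded by $2$.

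### C.3 Step 3: bound the Hilbert function

Partition $\mathcal G$ according to the chosen functions $f_0$. There are at most $|\mathcal M|^{Ld}$ parts. Within one part, let $\theta$ collect the coefficients of all the $p_k$ in fixed bases. Give weight $k$ to each coefficient of a $p_k$. The number of variables of weight $k$ is $n_k\lesssim(2^k\nu)^{2d}$.

For fixed $\xi$, the output of the network is an entire function of $\theta$. Replacing each $p_k$ by $\zeta^kp_k$ multiplies a monomial of total weight $j$ by $\zeta^j$. Hence $g_z(\xi)$ is a polynomial in $\theta$ of weight at most $K$, whose coefficients depend only on $\xi$ and the part. A product of at most $m$ such polynomials has weight at most $Km$.

With $x=2^{-2d}$, the number of monomials of weight at most $Km$ is at most
$$x^{-Km}\prod_{k=1}^K(1-x^k)^{-n_k}\le2^{2dKm}\exp\Big(2\sum_{k=1}^Kn_kx^k\Big)\le2^{2dKm}e^{CK\nu^{2d}}.$$
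Summing over the parts and using (C.1),
$$H_m(\mathcal G)\le\nu^{2d(\beta-1)m}\exp(C\nu^{2d}\log n).\tag{C.3}$$

### C.4 Step 4: combine the bounds

Take $m=\lceil\nu^{2d}\log n\rceil$ and $q=\lceil\max(m,\log H_m(\mathcal G))\rceil$. By (C.3), there is a constant $C_5$ such that
$$H_m(\mathcal G)^{1/m}\lesssim\nu^{2d(\beta-1)},\qquad2q\le C_5\nu^{2d}(\log n)^2.$$
Choose
$$\nu=\min\left\{\Big(\frac r{C_5(\log n)^2}\Big)^{1/(2d)},\ \bar n^{1/(2\beta(\beta+d))}\right\}.$$
With $\epsilon$ given by the formula in Step 2, we have $\epsilon^2\le C(\log n)^C\psi$.

If $\epsilon>1$, which includes the case $\nu<1$, the sieve $\{0\}$ already proves the claim. Otherwise $2q\le r$, and Theorem 2 gives
$$\mathbb E\|\hat z-z_*\|^2\lesssim\epsilon^2+\frac{\nu^{2d\beta}(\log n)^2}{\bar n}+\frac1n\lesssim\epsilon^2.$$
The last inequality uses $\nu^{2\beta(\beta+d)}\le\bar n$. $\square$

## D Proof of Theorem 1(b)

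### D.1 Step 1: hide a second signal in the noise

Fix a rooted tree with $n_*\le J$ vertices, each having at most $c$ children. The neighbors of a vertex are its children. Fix also a joint law for the covariates of the tree.

Form $\bar n$ independent villages of $J$ nodes as follows. Draw the covariates of the tree once per village, and include $\lfloor J/n_*\rfloor$ identical copies of the tree. Fill the remaining places with isolated nodes having $x=0$. Permute the labels within the village uniformly at random.

Let $\mathcal C_j$ consist of the $j$-th label of every village. Write $\xi^{(v)}$ for the local network of a root in village $v$, ignoring the order in which neighbors are listed.

**Lemma 4.** *Let $g$ be a random element of $\mathcal F$ that is bounded by $1/2$ and vanishes at all nodes other than roots. Suppose that $\mathbb Eg(\xi)=0$ and $\mathbb Eg(\xi)^2=\sigma^2$ for every possible root network $\xi$. Suppose also that there is an event $A$, determined by $(\xi^{(v)})_v$ and of probability at least $1/2$, with the following property. For each $(\xi^{(v)})_v\in A$ there is a random vector $u\in[-1/2,1/2]^{\bar n}$ such that*
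$$\mathbb E\prod_{v\in S}u_v=-\mathbb E\prod_{v\in S}g(\xi^{(v)})\quad\text{whenever }1\le|S|\le r,\tag{D.1}$$
*where the networks are held fixed. Then $\mathcal R_n(r,c,J)\ge\sigma^2/(16n_*)$.*

*Proof.* Let $f\in\mathcal F$ be bounded by $1/2$ and vanish off the roots. We define a distribution $\mathbb P_f$ of the sample.

Draw the villages, and then a vector $Z$. Off $A$, set $Z=0$. On $A$, toss a fair coin. If it shows heads, draw $g$ and set $Z_v=g(\xi^{(v)})$. If it shows tails, set $Z=u$. Given $Z$ and the villages, draw independent $Y_v\in\{-1,1\}$ with means $f(\xi^{(v)})+Z_v$. All roots of village $v$ have outcome $Y_v$. The other outcomes are independent fair signs.

Condition on the villages. By (D.1), $\mathbb E\prod_{v\in S}Z_v=0$ for $1\le|S|\le r$. Expanding the product gives
$$\mathbb E\prod_{v\in S}Y_v=\prod_{v\in S}f(\xi^{(v)})\quad\text{for }|S|\le r.$$
These moments determine the joint law of any $r$ of the signs. Hence any $r$ villages, including their outcomes, are i.i.d. with regression function $f$. The random labels make the observations identically distributed. So $\mathbb P_f$ satisfies Assumption I with $z_*=f$.

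Now draw $f$ as an independent copy of $g$. The event that $A$ occurs and the coin shows heads has probability at least $1/4$, and is independent of $(f,g)$. On it, the law of the sample depends on $(f,g)$ only through $f+g$. By symmetry, the conditional risk of any estimator equals
$$\tfrac12\mathbb E\big(\|\hat z-f\|^2+\|\hat z-g\|^2\big)\ge\tfrac14\mathbb E\|f-g\|^2.$$
At least a fraction $1/(2n_*)$ of the nodes are roots, so $\mathbb E\|f-g\|^2\ge\sigma^2/n_*$. $\square$

### D.2 Step 2: the term in $r$

Let $c_0\le c$ be odd, and put $s=c_0^{L-1}$. Take the complete $c_0$-ary tree of depth $L-1$, and attach one leaf to each of its $s$ deepest vertices. Then $n_*\le(L+1)s$, and we assume $J\ge n_*$. Let the covariates be independent and uniform on $\{1/N,2/N,\dots,1\}^d$, where
$$N=\Big\lceil\big(rs(3\bar n)^{2/s}\big)^{1/(2d)}\Big\rceil.$$
Each vertex at depth $L-1$ has a *cell* $N(x_i,\bar x_i)\in[N]^{2d}$. The $s$ cells of a village are independent and uniform.

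Fix a smooth function $\phi$, supported in $(-1/2,1/2)^{2d}$, with $\phi(0)=1$. For independent fair signs $b=(b_k)_{k\in[N]^{2d}}$, put
$$T_b(u)=N^{-\beta}\sum_kb_k\,\phi(Nu-k).$$
Also put $\lambda=\pi sN^\beta/2$ and $F(t)=\lambda^{-\beta}\sin(\lambda t)$. The derivatives of $T_b$ and $F$ up to order $\beta$ are bounded by a constant. Let $g\in\mathcal F$ be given by Lemma 3 with $\mathsf B=\mathsf A$ and a constant $\kappa\le1/2$.

Since $T_b(x,0)=0$, the function $g$ vanishes at every node other than a root. At a root with cells $k_1,\dots,k_s$, the oddness of $s$ gives
$$g=\kappa\lambda^{-\beta}\sin\Big(\frac\pi2\sum_{j=1}^sb_{k_j}\Big)=(-1)^{(s-1)/2}\kappa\lambda^{-\beta}\prod_{j=1}^sb_{k_j}.$$
Thus $g$ has mean zero, and $\sigma=\kappa\lambda^{-\beta}$.

Let $A$ be the event that, in every nonempty set of at most $r$ villages, some cell occurs an odd number of times. On $A$, the right side of (D.1) vanishes, so we may take $u=0$.

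Consider a fixed set of $t$ villages. If every cell occurs an even number of times, its $ts$ draws can be split into pairs of equal cells. There are at most $(ts)^{ts/2}$ pairings, and each has probability $N^{-dts}$. Therefore
$$\Pr(A^c)\le\sum_{t=1}^r\bar n^t\Big(\frac{rs}{N^{2d}}\Big)^{ts/2}\le\sum_{t\ge1}3^{-t}=\frac12.$$
Lemma 4 yields
$$\mathcal R_n(r,c,J)\gtrsim s^{-(2\beta+1+\beta^2/d)}\big(r\,\bar n^{2/s}\big)^{-\beta^2/d}.\tag{D.2}$$

Now let $c_0$ be the largest odd integer with $c_0^{L-1}\le\log n$. The hypotheses give $c_0\le c$ and $n_*\le J$. Moreover, $3^{1-L}\log n\le s\le\log n$, so $\bar n^{2/s}\le C$. Hence $\mathcal R_n(r,c,J)\gtrsim(\log n)^{-C}r^{-\beta^2/d}$.

### D.3 Step 3: the term in $\bar n$

This step is the classical argument. Use the tree with one root and one leaf, and the grid of Step 2 with $N=\lceil\bar n^{1/(2\beta+2d)}\rceil$. By Lemma 3 with $\mathsf B=I$, the class $\mathcal F$ contains a function equal to $\kappa N^{-\beta}b_k$ at a root with cell $k$, and to zero at other nodes. Generate the outcomes as in Lemma 4 with $Z=0$, so that the villages are independent.

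Changing one sign $b_k$ changes the law of the sample by a Kullback–Leibler divergence of at most $C\kappa^2\bar nN^{-2d-2\beta}$. This is at most one for small $\kappa$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $b$ has worst-case expected Hamming error at least a constant times $N^{2d}$. Apply this to the signs of $\hat z$ on the cells. We obtain
$$\mathcal R_n(r,c,J)\gtrsim N^{-2\beta}\gtrsim\bar n^{-\beta/(\beta+d)}.$$
Together with Step 2, this proves part (b). $\square$

## E Proof of Theorem 3

Constants may now depend on $c$. Put $N=\lceil\bar n^{1/(2\beta+dn_*)}\rceil$. The minimax risk is nonincreasing in $r$, so it suffices to prove the upper bound for $r=2$ and the lower bound for $r=3$.

### E.1 Upper bound

Unfold the neighborhood of a node into a tree of depth at most $L-1$. There are finitely many possible shapes. For each shape, $z_*$ is a function of the covariates of the vertices and of the neighbor averages $\bar x$ at depth $L-1$. These are at most $dn_*$ variables in $[-1,1]$. By the chain rule, the derivatives of this function up to order $\beta$ are bounded by $C$.

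For each shape, split the domain into cubes of side $2/N$. Let $V$ be the space of piecewise polynomials of degree less than $\beta$. Taylor's formula gives $g_0\in V$ with $\|g_0-z_*\|_\infty\le CN^{-\beta}$. We may assume that this bound is at most one, since otherwise $\bar n$ is bounded. Let $\hat z$ be the least squares estimator over the compact set $\{g\in V:\|g\|_\infty\le2\}$.

Consider the excess losses $\ell_g=g^2-2yg+(2yz_*-z_*^2)$. Since $g^2$ is a piecewise polynomial on the same cubes, they lie in a linear space $U$ of dimension at most $CN^{dn_*}$. Let $\Delta$ be the supremum of $|(P_n-P)u|$ over $u\in U$ with $\|u\|\le1$. Applying (A.1) to an orthonormal basis of $U$ gives $\mathbb E\Delta^2\lesssim N^{dn_*}/\bar n$.

From $P_n\ell_{\hat z}\le P_n\ell_{g_0}$ and $|\ell_g|\le5|g-z_*|$, we get
$$\|\hat z-z_*\|^2\le\|g_0-z_*\|^2+5\Delta\big(\|\hat z-z_*\|+\|g_0-z_*\|\big).$$
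Hence $\mathbb E\|\hat z-z_*\|^2\lesssim N^{-2\beta}+N^{dn_*}/\bar n\lesssim N^{-2\beta}$.

### E.2 Lower bound

Use the tree of Section D.2 with $c$ in place of $c_0$. Number its vertices $a\in[n_*]$, with root $1$, and write $|a|$ for the depth of $a$. Let
$$x_a=\frac{(2a-1)\mathbf 1+k_a/N}{2n_*},$$
where $k=(k_a)_a$ is uniform on $[N]^{dn_*}$. The covariates of distinct vertices lie in disjoint closed cubes that do not depend on $N$. Choose smooth functions $\chi_a$ that equal one on the respective cubes and have disjoint supports avoiding zero.

Let $\omega=(\omega_a)_a$ be uniform on $[0,1]^{dn_*}$. For $|a|\le L-1$ put $\tau_a=\binom{L-1}{|a|}c^{-|a|}$. For $|a|=L-1$, let $a'$ be the leaf below $a$. Define
$$T(x,\bar x)=(dn_*+1)\chi_1(x)-\sum_{|a|\le L-1}\frac{\chi_a(x)}{\tau_a}\,\omega_a\cdot x-\sum_{|a|=L-1}\frac{\chi_a(x)}{\tau_a}\,\omega_{a'}\cdot\bar x.$$
With $t_i=T(x_i,\bar x_i)$, the value of $(I+\mathsf A)^{L-1}t$ is nonpositive at every node other than a root. At a root it is
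$$\sum_{|a|\le L-1}\tau_at_a=dn_*+1-\sum_{a=1}^{n_*}\omega_a\cdot x_a\ge1.$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. For an independent uniform phase $\vartheta$, put
$$F(t)=N^{-\beta}\chi(t)\cos(4\pi n_*Nt+\vartheta).$$
Lemma 3 with $\mathsf B=I+\mathsf A$ gives $g\in\mathcal F$ that vanishes off the roots. At a root,
$$g=\epsilon\cos(\vartheta'-2\pi\,\omega\cdot k),\qquad\epsilon=\kappa N^{-\beta},$$
where $\vartheta'$ is a uniform phase that is independent of $\omega$ and does not depend on $k$. All odd joint moments of $g$ therefore vanish. The second moment for two villages is $\epsilon^2/2$ if they have the same $k$, and zero otherwise.

Group the villages by their value of $k$. Let $A$ be the event that every group has size at most $1/(4\epsilon^2)=N^{2\beta}/(4\kappa^2)$. Each group has expected size at most $N^{2\beta}$. For a small enough constant $\kappa$, the Chernoff bound gives
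$$\Pr(A^c)\le N^{dn_*}2^{-N^{2\beta}/(4\kappa^2)}\le1/2.$$

On $A$, construct $u$ independently in each group. In a group of size $p$, draw a uniform bijection $\iota$ onto $[p]$ and an independent uniform phase $\vartheta_0$. Set
$$u_v=\epsilon\sqrt{p-1}\,\cos\big(\vartheta_0+2\pi\iota(v)/p\big).$$
Then $|u_v|\le1/2$, and all odd joint moments vanish. Second moments across groups vanish too. For distinct villages in the same group,
$$\mathbb Eu_vu_{v'}=\frac{\epsilon^2}2\sum_{j=1}^{p-1}\cos(2\pi j/p)=-\frac{\epsilon^2}2.$$
Thus (D.1) holds with $r=3$. Lemma 4 gives $\mathcal R_n(3,c,J)\gtrsim N^{-2\beta}$. $\square$

## F Verification of the remark in Section 3.3

Let $L\ge2$, and use the distribution $\mathbb P_f$ of Sections D.1 and D.2 with $f=0$, $r=2$ and $J\asymp s\asymp\log n$. Take the least squares loss. The zero function belongs to WGO's sieve, so their curvature conditions hold with constants $1/2$. Their remaining conditions hold as well.

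Their smallest proper cover has size at most $J$, and the degrees are at most $\log n$. Their prescribed width $d_h$ therefore grows polynomially in $n$. Their theorem would give $P_n\hat z^2\le n^{-a}$ for some $a>0$, with probability tending to one.

With probability at least $1/4$, the sample coincides with one drawn from independent villages with regression function $g$, where $\|g\|^2\gtrsim(\log n)^{-C}$. WGO's approximation bound (their Appendix B.3) supplies a network $\tilde g$ in their sieve with $\|\tilde g-g\|^2\lesssim d_h^{-\beta/d}$. For independent villages with regression function $g$, the mean of $2y\tilde g-\tilde g^2$ is $\|g\|^2-\|\tilde g-g\|^2$.

Chebyshev's inequality and the definition of their estimator now give, with probability at least $1/4-o(1)$,
$$2(P_n\hat z^2)^{1/2}\ge P_n(2y\hat z-\hat z^2)\ge P_n(2y\tilde g-\tilde g^2)\ge\|g\|^2/2.$$
This contradicts the polynomial bound. $\square$

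## References

Alon, N., L. Babai, and A. Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms 7*, 567–583.

Alquier, P. and W. Kengne (2024). Minimax optimality of deep neural networks on dependent data via PAC-Bayes bounds. arXiv:2410.21702.

Chen, J., C. Donnat, O. Klopp, and J. Schmidt-Hieber (2026). Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115.

Cohen, A., R. DeVore, and C. Schwab (2011). Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Analysis and Applications 9*, 11–47.

Deb, N. and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning: An empirical process approach. arXiv:2401.08978.

Farrell, M. H., T. Liang, and S. Misra (2021). Deep neural networks for estimation and inference. *Econometrica 89*, 181–213.

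Lasserre, J. B., E. Pauwels, and M. Putinar (2022). *The Christoffel–Darboux Kernel for Data Analysis*. Cambridge University Press.

Leung, M. P. and P. Loupos (2022). Graph neural networks for causal inference under network confounding. arXiv:2211.07823.

Nelson, J. and H. L. Nguyen (2013). OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. *Proceedings of FOCS*.

Schmidt, J. P., A. Siegel, and A. Srinivasan (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics 8*, 223–250.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics 48*, 1875–1897.

Siegel, A. (2004). On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing 33*, 505–543.

Skorski, M. (2022). Tight Chernoff-like bounds under limited independence. arXiv:2209.01587.

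Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, Y., C. Gu, and T. Otsu (2024). Graph neural networks: Theory for estimation with application on network heterogeneity. arXiv:2401.16275.

Wein, A. S., A. El Alaoui, and C. Moore (2019). The Kikuchi hierarchy and tensor PCA. *Proceedings of FOCS*.
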